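# Component-wise External Summaries Can Improve the Minimax Rate of Kernel Regression under a Nonlinear Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** An internal study of size $n$ measures a response $Y$, a $d$-dimensional covariate $Z$, and $q$ further covariates $X$. An external study does not measure $Z$. It reports only estimates of $\mathrm E(X)$ and $\mathrm E(YX)$, at least as accurate as averages of $m$ observations. We suppose that $X$ follows a nonlinear factor model in $Z$, with sub-Gaussian errors and unknown loadings that approximately span a Sobolev space of order $t>d/2$. For $q\ge(\log n)^2$, the minimax integrated squared error for an $s$-smooth regression of $Y$ on $Z$ is shown to be of order $\{n+\min(m,N_0)\}^{-2s/(2s+d)}$, where
$$N_0=\Big\{\frac{n}{q^{-1}+(nq)^{-1/2}+n^{-2t/d}}\Big\}^{(2s+d)/(2s+2t+d)}.$$
The bounds match up to constants, except for a logarithmic factor when $q$ is very large. This gives a necessary and sufficient condition for the summaries to improve the classical rate. The improved risk can be of smaller order than $1/n$, and can match the risk available from $m$ complete records. The upper bound is attained by an explicit two-step kernel estimator. For large enough $q$ and $m$, this estimator still improves the rate under an unknown bounded covariate shift.

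*Key words and phrases:* Calibration, component-wise constraints, data integration, external summary statistics, minimax rate, nonlinear factor model.

## 1. Introduction

A covariate of scientific interest is often too expensive to measure outside a small study, whereas large studies record the same response together with many cheaper variables. What the large studies release is usually computed one variable at a time. A typical release is the mean of each variable among cases and among controls. This paper asks how much such a release can contribute to estimating the regression on the expensive covariate.

For finite-dimensional targets, Chatterjee et al. (2016) use external summaries as constraints on the internal likelihood, and Hu et al. (2022) develop semiparametric efficiency theory. Huang et al. (2018) and Li et al. (2022) study high-dimensional linear regression from marginal statistics and a reference sample. Dai et al. (2022) use such statistics in a nonlinear instrumental variable model.

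Dai and Shao (2024) bring external constraints to kernel regression. With a fixed number of summaries, their estimator converges at the internal-data rate, however large the external sample is. They give two reasons: the summaries are not kernel estimates, and the external study lacks some covariates. For ultra-high-dimensional external covariates, they close by suggesting one constraint per covariate (their equation (5.2)), without analysis.

Faster nonparametric rates have since been obtained from richer external information. Su et al. (2026) use individual-level pseudo-labeled observations that contain the covariate of interest. Kwon and Ham (2026) use a black-box predictor and a large sample linking two feature sets. Both require many observations of the covariate of interest. We know of no earlier minimax theory for the case in which that covariate is seen only $n$ times and the external information consists of marginal moments.

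We provide such a theory when the cheap covariates are noisy nonlinear functions of the expensive one, and are rich enough to approximate all smooth functions of it. Related factor models are used for causal inference by Feng (2020) and Agarwal and Singh (2021). In this model, neither of the two reasons above prevents a faster rate. The summaries are worth $\min(m,N_0)$ complete records, up to a logarithmic factor when $q$ is very large. The ceiling $N_0$ is proved for error-free summaries, so it reflects a limit of the internal sample.

The estimator rests on a simple observation. A kernel weight in $Z$ can be predicted by a linear combination of the components of $X$, and the training labels for this prediction contain no response noise. The summaries give the external average of that linear combination, with and without the factor $Y$. Internal averaging is then needed only for a small residual. This is the calibration principle of Deville and Särndal (1992), and it is known to accelerate Monte Carlo integration when the control variates are known functions (Oates et al., 2017; Portier and Segers, 2019). Here they are unknown, noisy, and possibly far more numerous than the observations. The main work is to determine how well they can be learned, and to show that no other use of the data does better.

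Section 2 presents the estimator, the minimax rate, and an extension to heterogeneous populations. Section 3 discusses limitations. The Appendix contains all proofs.

## 2. Methodology and Theory

### 2.1 Two-step calibrated kernel estimation

The internal data $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are independent copies of $(Y,X,Z)$, with $X\in\mathbb R^q$ and $Z\in[0,1]^d$. The dimension $d$ is fixed, and $q$ may grow arbitrarily fast with $n$. The target is
$$\mu(z)=\mathrm E(Y\mid Z=z).$$
When $X$ is a surrogate for $Z$, in the sense that $\mathrm E(Y\mid X,Z)=\mu(Z)$, this is the full regression function considered by Dai and Shao (2024). Our upper bounds do not need surrogacy, and our lower bounds hold under it.

The external report is a pair of $q$-vectors $S_0$ and $S_1$, estimating $\mathrm E(X)$ and $\mathrm E(YX)$. It contains nothing on $Z$ and no covariances among the components of $X$.

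Write $x=X/\sqrt q$, and let $|\cdot|$ be the Euclidean norm. Split the internal data into folds $D_1,D_2,D_3$ of size $n_0=\lfloor n/3\rfloor$. Let $A$ and $B$ be the $n_0\times q$ matrices with rows $x_i^\top/\sqrt{n_0}$, for $i\in D_1$ and $i\in D_2$, respectively.

In the first step, for $k=0,1$, we compute weights $(w_{ki})_{i\in D_2}$ that minimize
$$\Big|A\Big(\frac{S_k}{\sqrt q}-\frac1{n_0}\sum_{i\in D_3}Y_i^kx_i-\sum_{i\in D_2}w_{ki}x_i\Big)\Big|^2+n_0\lambda^2\sum_{i\in D_2}w_{ki}^2,\tag{2.1}$$
where $\lambda>0$ is specified in (2.5). Setting the vector in parentheses to zero would impose $q$ component-wise constraints, which are generally infeasible when $q>n$. Criterion (2.1) imposes them softly, along directions supplied by an independent fold. For a function $f$ on $[0,1]^d$, we then estimate $\mathrm E\{Y^kf(Z)\}$ by
$$\widehat I_k(f)=\frac1{n_0}\sum_{i\in D_3}Y_i^kf(Z_i)+\sum_{i\in D_2}w_{ki}f(Z_i).\tag{2.2}$$

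The second step is local polynomial regression, with (2.2) in place of sample averages. Let $s>0$ be the smoothness of $\mu$, and let $\psi(u)$ list the monomials of degree less than $s$, starting with $1$. Let $\kappa\ge0$ be infinitely differentiable and supported in the unit ball, with $\kappa(0)>0$. For a bandwidth $b\in(0,1]$ and a function $h$, write $h_{b,z}=b^{-d}h\{(\cdot-z)/b\}$. Applying (2.2) entrywise, define $\widehat\mu(z)$ as the first component of
$$\big[\widehat I_0\{(\kappa\psi\psi^\top)_{b,z}\}\big]^{-1}\,\widehat I_1\{(\kappa\psi)_{b,z}\}.\tag{2.3}$$
We truncate $\widehat\mu(z)$ to $[-C_0,C_0]$, where $C_0$ bounds $|\mu|$, and set it to zero if the matrix is singular.

The first step has a useful dual form. Let $f_B=(f(Z_i)/\sqrt{n_0})_{i\in D_2}$, and put
$$\widehat\theta_f=\arg\min_\theta\big\{|f_B-BA^\top\theta|^2+\lambda^2|\theta|^2\big\},\qquad \widehat a_f=A^\top\widehat\theta_f .$$
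Writing out the two ridge solutions shows that
$$\widehat I_k(f)=\frac1{n_0}\sum_{i\in D_3}Y_i^k\{f(Z_i)-\widehat a_f^\top x_i\}+\frac{\widehat a_f^\top S_k}{\sqrt q}.\tag{2.4}$$
We use $BA^\top$ rather than $BB^\top$ because noise inflates the diagonal of the latter. The same device underlies the cross-data-matrix method of Yata and Aoshima (2010).

### 2.2 Minimax theory

Fix $t>d/2$. Let $H$ be the $L^2$-Sobolev space of order $t$ on $[0,1]^d$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm. We use the following conditions.

**(A1)** The density of $Z$ lies between $1/C_0$ and $C_0$, $\mathrm E(Y^2\mid X,Z)\le C_0$, and the Hölder norm of order $s$ of $\mu$ is at most $C_0$.

**(A2)** $X=\varphi(Z)+\xi$ for an unknown function $\varphi=(\varphi_1,\dots,\varphi_q)^\top$, where $\mathrm E\exp\{(a^\top\xi)^2/C_0^2\}\le2$ for every unit vector $a$.

**(A3)** The map $\Phi a=a^\top\varphi/\sqrt q$ satisfies $\|\Phi a\|_H\le C_0|a|$ for all $a\in\mathbb R^q$. For every $f\in H$, there is an $a$ with
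$$|a|+\sqrt q\,\|f-\Phi a\|_2\le C_0\|f\|_H .$$

**(A4)** The report is independent of the internal data and, for $k=0,1$ and all $a$,
$$\mathrm E\big[a^\top\{S_k-\mathrm E(Y^kX)\}\big]^2\le C_0\,\mathrm E(a^\top X)^2/m .$$

No smoothness of the design density is required. The errors in (A2) may be correlated and may depend on $(Y,Z)$. Condition (A3) is a link condition of the kind used in inverse problems (Chen and Reiss, 2011). A smaller $t$ means that $X$ reflects the fine structure of $Z$ more strongly. Condition (A4) holds for averages over $m$ or more external subjects from the same population, and for the exact moments.

**Example 1** (Binary indicators). Let $d=1$, let $q$ be even, and put $u_j=-1+2j/q$. Given $Z$, let the $X_j$ be independent Bernoulli variables with means $\frac12 1(Z\ge u_j)$. Then (A2) and (A3) hold with $t=1$.

To see this, take $\varphi_j=1/2$ for $j\le q/2$. For $j>q/2$, let $\varphi_j$ rise linearly from $0$ to $1/2$ on $[u_{j-1},u_j]$ and be constant on either side. The vectors $\varphi(Z)$ and $\mathrm E(X\mid Z)$ differ in at most one coordinate, which gives (A2). Also, $|(\Phi a)(0)|\le|a|$ and $\|(\Phi a)'\|_2\le|a|$. Finally, take $a_j=4f(0)/\sqrt q$ for $j\le q/2$ and $a_j=2\sqrt q\{f(u_j)-f(u_{j-1})\}$ otherwise. Then $\Phi a$ is the piecewise linear interpolant of $f$, which gives (A3).

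**Example 2** (Random loadings). Let $\varphi_j=\sum_{l\le q/4}l^{-t/d}g_{jl}e_l$, where $(e_l)$ is the wavelet basis described in the Appendix and the $g_{jl}$ are independent standard normal variables. For large enough $C_0$, (A3) holds with probability at least $1-2e^{-q/32}$; see Section A.3.

Throughout, $c$ and $C$ are positive constants depending only on $s,t,d,C_0$, and $\kappa$. Set
$$\lambda=\frac1q+\frac1{\sqrt{nq}}+\Big(\frac{\log n}{n}\Big)^{2t/d},\qquad \lambda_0=\frac1q+\frac1{\sqrt{nq}}+n^{-2t/d}.\tag{2.5}$$

**Theorem 1.** *Assume (A1)–(A4) and $m\ge n\ge3$. For every $b\in(0,1]$,*
$$\sup_{z\in[0,1]^d}\mathrm E\{\widehat\mu(z)-\mu(z)\}^2\le C\Big(b^{2s}+\frac1{mb^d}+\frac{\lambda}{nb^{2t+d}}\Big).$$

The usual variance $1/(nb^d)$ has been multiplied by $\lambda/b^{2t}$, which bounds the relative error in predicting a kernel weight from $X$. To state the resulting rate, put
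$$\gamma=\frac{2t}{2s+d},\qquad N=(n/\lambda)^{1/(1+\gamma)},\qquad N_0=(n/\lambda_0)^{1/(1+\gamma)} .$$
Let $R(n,m,q)=\inf_{\widetilde\mu}\sup\mathrm E\|\widetilde\mu-\mu\|_2^2$. The infimum is over all estimators based on the internal data and $(S_0,S_1)$. The supremum is over all populations and reports satisfying (A1)–(A4).

**Theorem 2.** *Let $C_0$ exceed a constant depending on $(s,t,d)$. For all sufficiently large $n$, all $m\ge1$, and all $q\ge(\log n)^2$,*
$$c\,\{n+\min(m,N_0)\}^{-2s/(2s+d)}\le R(n,m,q)\le C\,\{n+\min(m,N)\}^{-2s/(2s+d)} .$$
*If $\min(m,N)\ge n$, the upper bound is attained by (2.3) with $b=\min(m,N)^{-1/(2s+d)}$. Otherwise, it is attained by ordinary local polynomial regression.*

The lower bound has two parts. The bound $c(n+m)^{-2s/(2s+d)}$ holds even if $m$ complete external records are released. The bound $c(n+N_0)^{-2s/(2s+d)}$ is proved for a report of the exact moments, with binary $Y$ and standard normal $\xi$ independent of $(Y,Z)$.

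We have $N\asymp N_0$ whenever $q\le n^{4t/d-1}/(\log n)^{4t/d}$. Beyond this range, they differ by at most a power of $\log n$. When $n\le N_0\le m$, the rate has three regimes.

| Number of covariates | Order of $R(n,m,q)$ |
|---|---|
| $q\le n$ | $(nq)^{-2s/(2s+2t+d)}$ |
| $n\le q\le n^{4t/d-1}/(\log n)^{4t/d}$ | $(n^{3/2}q^{1/2})^{-2s/(2s+2t+d)}$ |
| larger $q$ | $(n^{1+2t/d})^{-2s/(2s+2t+d)}$, up to a logarithmic factor |

In the first regime, the limit comes from the noise in $X$. In the second, it comes from having to learn weak factor directions from $n$ subjects; $(nq)^{-1/2}$ is the detection threshold familiar from spiked covariance models (Baik et al., 2005). In the third, it comes from the gaps between the internal design points.

**Corollary 1.** *Under the conditions of Theorem 2, let $n\to\infty$.*

*(i) $R(n,m,q)=o(n^{-2s/(2s+d)})$ if and only if $m/n\to\infty$ and $q/n^{\max(\gamma,\,2\gamma-1)}\to\infty$.*

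*(ii) If $n\le m\le N$, then $R(n,m,q)\asymp m^{-2s/(2s+d)}$, the rate for $m$ complete records of $(Y,X,Z)$.*

In Example 1 with $s=2$, the classical risk is $n^{-4/5}$. It is improved once $q\gg n^{2/5}$ and $m\gg n$. If $q=n$ and $m\ge n^{10/7}$, the risk of (2.3) is $O(n^{-8/7})$. The whole curve is then estimated faster than the parametric rate in the number of subjects whose $Z$ was measured.

The vector $S_0$ does not involve the response, but it cannot be dropped.

**Proposition 1.** *Under the conditions of Theorem 2, suppose that only one of $S_0$ and $S_1$ is reported. The minimax risk is then at least $cn^{-2s/(2s+d)}$, even if the report is exact and $\varphi$ is known.*

### 2.3 Heterogeneous populations

Dai and Shao (2024, Section 2.5) justify their summary-level constraint when the shared covariates have the same distribution in both studies. When this fails, they turn to an external estimate of the regression on those covariates. Our estimator remains useful without modification. Both factors in (2.3) are calibrated to the external population, so its design density cancels.

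**Theorem 3.** *Assume (A1)–(A3) and $m\ge n\ge3$. Let the external law $Q$ of $(Y,X,Z)$ have an unknown density $\pi\in[1/C_0,C_0]$ with respect to the internal law, and put $\Delta^2=\mathrm E(\pi-1)^2$. Assume that $\mathrm E_Q(Y\mid Z)=\mu(Z)$, and that (A4) holds with $\mathrm E_Q(Y^kX)$ in place of $\mathrm E(Y^kX)$. Then, for $b\in(0,1]$,*
$$\mathrm E\|\widehat\mu-\mu\|_2^2\le C\Big(b^{2s}+\frac1{mb^d}+\frac{\lambda}{nb^{2t+d}}+\frac{\Delta^2\lambda}{b^{2t}}\Big).$$

A shift with $\Delta^2\le1/(nb^d)$ therefore leaves the order of the bound unchanged. For a shift of fixed size, suppose that $m/n\to\infty$ and $\lambda=o(n^{-2(s+t)/(2s+d)})$. Letting $bn^{1/(2s+d)}$ tend to zero slowly gives a risk of $o(n^{-2s/(2s+d)})$. Because $t>d/2$, the condition on $\lambda$ holds for every $s>0$ once $q\ge n^{4t/d-1}$. We do not claim that the last term in Theorem 3 is optimal.

## 3. Discussion

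Under (A1)–(A4), the value of component-wise summaries is governed by the number of covariates they cover as well as by the external sample size. A larger external study improves the rate until $m$ reaches about $N_0$. Further progress then requires more covariates or more internal subjects.

The gain depends on (A3), which excludes linear factor models of fixed rank. If (A3) fails, (2.4) remains unbiased whenever the report is, but its variance need not be small. Our tuning parameters depend on $s$ and $t$. We have not studied their data-driven choice or the finite-sample performance of the estimator.

The lower bound involving $N_0$ concerns the report $(S_0,S_1)$. Its proof also allows $\mathrm E(Y)$ to be reported, but it does not cover variances or higher marginal moments of $X$. Such additions, or a smooth design density, may permit faster rates.

## Appendix: Proofs

Let $e_1,e_2,\dots$ be the tensor-product orthonormal wavelet basis of Cohen et al. (1993) on $[0,1]^d$, ordered by level, with regularity exceeding $\max(s,t)$. Functions at level $j$ have indices $l\asymp2^{jd}$ and are bounded by $C2^{jd/2}$. Their supports have diameter at most $C2^{-j}$ and bounded overlap. We norm $H$ by
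$$\|f\|_H^2=\sum_l l^{2t/d}\langle f,e_l\rangle^2,$$
which is equivalent to the usual Sobolev norm. Operator norms are written $\|\cdot\|$.

### A.1 Predicting smooth functions of $Z$ from $X$

Let $\|\cdot\|_n$ be the empirical $L^2$ norm on one fold. The first lemma is a standard sampling inequality.

**Lemma 1.** *Assume (A1). With probability at least $1-Cn^{-1-2t/d}$, every $f\in H$ satisfies*
$$\|f\|_n\le C(\|f\|_2+\sqrt\lambda\|f\|_H),\qquad \|f\|_2\le C(\|f\|_n+\sqrt\lambda\|f\|_H).$$

*Proof.* Take all basis functions up to a level at which their number $J$ is of order $n/\log n$, with a sufficiently small constant. Since $\sum_{l\le J}e_l^2\le CJ$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) shows that $\|\cdot\|_n\asymp\|\cdot\|_2$ on their span, except with probability $2Je^{-cn/J}$. By the scalar Chernoff inequality, each dyadic cube of that level contains at most $Cn/J$ design points, except with probability $CJe^{-cn/J}$.

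On these events, the component $f_j$ of $f$ at any higher level $j$ satisfies
$$\|f_j\|_n^2\le C2^{jd}J^{-1}\|f_j\|_2^2\le CJ^{-1}2^{j(d-2t)}\|f\|_H^2 .$$
As $t>d/2$, the sum of these components is at most $CJ^{-t/d}\|f\|_H\le C\sqrt\lambda\|f\|_H$ in both norms. The triangle inequality gives the result. ∎

Write $A=A_\varphi+A_\xi$ and $B=B_\varphi+B_\xi$ according to (A2). If $W$ is a fixed matrix with $q$ rows and rank at most $r$, where $r\ge n$, then
$$\|A_\xi W\|\le C\|W\|\sqrt{r/(nq)}\quad\text{with probability at least }1-e^{-r}.\tag{A.1}$$
Indeed, for a unit vector $a$, (A2) and Markov's inequality give $\mathrm P\{\sum_{i\in D_1}(a^\top\xi_i)^2>Cr\}\le2^ne^{-Cr/C_0^2}$. Now take a union bound over a $1/2$-net of the unit sphere in the range of $W$, which needs at most $5^r$ points. The same bound holds for $B_\xi$.

**Lemma 2.** *Assume (A1)–(A3). There is an event determined by $D_1\cup D_2$, of probability at least $1-Cn^{-1-2t/d}$, on which*
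$$\mathrm E\big[\{f(Z)-\widehat a_f^\top x\}^2\mid D_1,D_2\big]\le C\lambda\|f\|_H^2\qquad\text{for all }f\in H,$$
*where $(x,Z)$ is a new observation.*

*Proof.* We work on the event of Lemma 1 for both folds, intersected with the events from (A.1) used below. We repeatedly use $q^{-1/2}\le\sqrt\lambda$. Write $\|a\|_\Sigma^2=\mathrm E(a^\top x)^2$, so that
$$\|a\|_\Sigma\le C\|\Phi a\|_2+Cq^{-1/2}|a|.\tag{A.2}$$

*Step 1: strong directions.* By (A3), the $l$th singular value of $\Phi:\mathbb R^q\to L^2$ is at most $C_0l^{-t/d}$. Let $V$ be spanned by the right singular vectors whose squared singular values exceed $K_0\lambda$, where $K_0\ge1$ is chosen next. Then $\dim V\le Cn$. Let $\Pi$ project onto $V$, and let $\Pi^\perp=I-\Pi$.

By (A.1), $\|A_\xi\Pi\|+\|B_\xi\Pi\|\le C\sqrt\lambda$. For $a\in V$, Lemma 1 therefore gives
$$\|\Phi a\|_2\le C|Aa|+C\sqrt\lambda|a|\le C|Aa|+CK_0^{-1/2}\|\Phi a\|_2,$$
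with $C$ independent of $K_0$, and likewise for $B$. Fixing $K_0$ large yields
$$\sqrt\lambda\,|a|\le\|\Phi a\|_2\le C\min(|Aa|,|Ba|),\qquad a\in V.\tag{A.3}$$

*Step 2: weak directions.* We claim that, for all $\theta$,
$$|B\Pi^\perp A^\top\theta|+\|\Pi^\perp A^\top\theta\|_\Sigma\le C\lambda|\theta|.\tag{A.4}$$
We have $\|\Phi\Pi^\perp\|\le C\sqrt\lambda$, so Lemma 1 gives $\|A_\varphi\Pi^\perp\|+\|B_\varphi\Pi^\perp\|\le C\sqrt\lambda$. By (A.1) with $r=n+q$, $\|A_\xi\|\le C(q^{-1/2}+n^{-1/2})$. Hence
$$q^{-1/2}\|A\Pi^\perp\|\le C\{\sqrt{\lambda/q}+q^{-1}+(nq)^{-1/2}\}\le C\lambda.\tag{A.5}$$
Decompose
$$B\Pi^\perp A^\top=B_\varphi\Pi^\perp A_\varphi^\top+B_\varphi\Pi^\perp A_\xi^\top+B_\xi\Pi^\perp A^\top .$$
The first term has norm at most $C\lambda$. So does the second, by (A.1) conditionally on $D_2$. So does the third, by (A.1) conditionally on $D_1$ and (A.5). This bounds the first term of (A.4).

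For the second term, (A.2) and (A.5) reduce the claim to $\|\Phi\Pi^\perp A^\top\|\le C\lambda$. The part involving $A_\varphi$ is bounded by the estimates above. For the part involving $A_\xi$, write $\Pi^\perp=\sum_{j\ge0}\Pi_j$. Here $\Pi_j$ projects onto the singular vectors outside $V$ whose indices lie in $[1,n]$ for $j=0$, and in $(2^{j-1}n,2^jn]$ for $j\ge1$. Then $\|\Phi\Pi_j\|\le C2^{-jt/d}\sqrt\lambda$. By (A.1), $\|A_\xi\Pi_j\|\le C2^{j/2}\sqrt\lambda$, except with probability $e^{-2^jn}$. The products sum to at most $C\lambda$, because $t>d/2$. This proves (A.4).

Apply (A.2) and (A.3) to $\Pi A^\top\theta$, and (A.4) to the remainder. This gives
$$\|A^\top\theta\|_\Sigma\le C(|BA^\top\theta|+\lambda|\theta|)\qquad\text{for all }\theta.\tag{A.6}$$

*Step 3: a comparison vector.* Since $\widehat a_f$ is linear in $f$, we may assume $\|f\|_H=1$. Take $a$ from (A3), and put $a_0=\Pi a$. Then
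$$|a_0|\le C,\qquad\|f-\Phi a_0\|_2\le C\sqrt\lambda,\qquad\|f-\Phi a_0\|_H\le C .$$
Lemma 1 and the bound on $B_\xi\Pi$ give $|f_B-Ba_0|\le C\sqrt\lambda$. Also, $\mathrm E\{f(Z)-a_0^\top x\}^2\le C\lambda$.

By (A.3), the restriction of $A$ to $V$ has smallest singular value at least $c\sqrt\lambda$. Thus there is a $\theta_0$ with $\Pi A^\top\theta_0=a_0$ and $|\theta_0|\le C/\sqrt\lambda$. By (A.4),
$$|f_B-BA^\top\theta_0|+\|A^\top\theta_0-a_0\|_\Sigma\le C\sqrt\lambda .$$
The ridge criterion is therefore at most $C\lambda$ at $\theta_0$, and hence also at $\widehat\theta_f$. It follows that
$$|BA^\top(\widehat\theta_f-\theta_0)|+\lambda|\widehat\theta_f-\theta_0|\le C\sqrt\lambda .$$
By (A.6), $\|\widehat a_f-A^\top\theta_0\|_\Sigma\le C\sqrt\lambda$. The triangle inequality completes the proof. ∎

### A.2 Upper bounds

*Proof of Theorem 1.* Fix $z$. Let $\widehat M$ and $\widehat v$ be the matrix and vector in (2.3), and put
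$$M=\mathrm E(\kappa\psi\psi^\top)_{b,z}(Z),\qquad v=\mathrm E\{Y(\kappa\psi)_{b,z}(Z)\}.$$
The set $([0,1]^d-z)/b$ contains a cube of side $1/2$ with a vertex at the origin. Hence (A1) implies that the eigenvalues of $M$ lie in $[c,C]$, and $|v|\le C$. By Taylor's theorem, the first component of $M^{-1}v$ is within $Cb^s$ of $\mu(z)$. Consequently,
$$|\widehat\mu(z)-\mu(z)|\le C(b^s+\|\widehat M-M\|+|\widehat v-v|).\tag{A.7}$$
This follows by perturbing the inverse if $\|\widehat M-M\|\le c/2$, and from the truncation otherwise.

Each function $f$ entering $M$ or $v$ has the form $h_{b,z}$, with $h$ fixed, smooth, and compactly supported. Thus $\|f\|_2^2\le Cb^{-d}$ and $\|f\|_H^2\le Cb^{-d-2t}$. Condition on $D_1\cup D_2$, on the event of Lemma 2. By (2.4), $\widehat I_k(f)-\mathrm E\{Y^kf(Z)\}$ is a centered average over $D_3$ plus $\widehat a_f^\top\{S_k-\mathrm E(Y^kX)\}/\sqrt q$. By (A1), (A4), and Lemma 2, its second moment is at most
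$$\frac{C\lambda\|f\|_H^2}{n}+\frac{C(\|f\|_2^2+\lambda\|f\|_H^2)}{m}\le\frac{C\lambda}{nb^{2t+d}}+\frac C{mb^d}.$$
The complement of the event contributes at most $Cn^{-1-2t/d}\le C\lambda/n$ to the risk, because $\widehat\mu$ is bounded. Now apply (A.7). ∎

The stated bandwidth gives the upper bound in Theorem 2 when $\min(m,N)\ge n$. Otherwise, set all weights $w_{ki}$ to zero. Then (A.7) gives the risk bound $C\{b^{2s}+1/(nb^d)\}$, and we take $b=n^{-1/(2s+d)}$.

*Proof of Theorem 3.* Define $M$ and $v$ under $Q$. Inequality (A.7) still holds, because $Q$ has regression function $\mu$ and a design density bounded above and below. The error $\widehat I_k(f)-\mathrm E_Q\{Y^kf(Z)\}$ consists of the two terms just bounded, with the report now centered under $Q$, and the additional term
$$\beta_k(f)=\mathrm E\big[(1-\pi)Y^k\{f(Z)-\widehat a_f^\top x\}\mid D_1,D_2\big].$$
This is linear in $f$. On the event of Lemma 2, the Cauchy–Schwarz inequality gives $|\beta_k(f)|\le C\Delta\sqrt\lambda\|f\|_H$.

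Composing with restriction to the cube, we may regard $\beta_k$ as a bounded functional on $H^t(\mathbb R^d)$. With $\mathcal F$ denoting the Fourier transform, it has the form $\beta_k(f)=\int\zeta\,\mathcal Ff$, where
$$\int|\zeta(u)|^2(1+|u|)^{-2t}du\le C\Delta^2\lambda .$$
Since $|\mathcal Fh(bu)|\le Cb^{-t}(1+|u|)^{-t}$, Plancherel's theorem gives
$$\int\beta_k(h_{b,z})^2dz\le C\int|\zeta(u)|^2|\mathcal Fh(bu)|^2du\le C\Delta^2\lambda b^{-2t}.$$
Integrating the square of (A.7) over $z$ completes the proof. ∎

### A.3 The lower bound in Theorem 2

We first prove the bound $c(n+N_0)^{-2s/(2s+d)}$ for the exact report. The construction changes $\mu$ at a coarse scale in one region. It offsets the effect on the report by changing the design density at a fine scale in another region. What remains of the change lies in factor directions that the internal sample cannot resolve.

*Step 1: scales.* Put
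$$\nu=\min(\lambda_0,n^{-\gamma}),\qquad N_*=(n/\nu)^{1/(1+\gamma)}=\max(N_0,n),\qquad\epsilon^2=n/N_*,$$
$$L_*=N_*^{d/(2s+d)},\qquad M_*=\nu^{-d/(2t)}.$$
Then $\epsilon^2M_*^{2t/d}=L_*^{2t/d}$ and $L_*\le M_*\le n$.

Fix disjoint closed cubes $\Omega_1,\Omega_2$ in the interior of $[0,1]^d$. Fix a smooth function $\mu_0$ with values in $[0,1/2]$, equal to $1/2$ on $\Omega_1$ and to $0$ on $\Omega_2$.

Choose $L\asymp L_*$ *coarse* wavelets from one level, with indices of order $L_*$ and supports in $\Omega_1$. To each coarse index $l$, assign its own set $I_l$ of $G=\lfloor M_*/L_*\rfloor$ *fine* wavelets. All fine wavelets come from one level, with indices of order $M_*$ and supports in $\Omega_2$. Taking $L/L_*$ small enough, we can arrange that the chosen wavelets $e_l$ are supported in pairwise disjoint cubes $\mathcal B_l$ within these regions. The coarse cubes have volume of order $1/L_*$, and the fine cubes have volume of order $1/M_*$. All chosen wavelets integrate to zero.

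*Step 2: loadings.* Define a linear operator $\Gamma$ by $\Gamma e_l=\epsilon G^{-1/2}\sum_{k\in I_l}e_k$ for coarse $l$, and $\Gamma e_l=0$ otherwise. By Step 1, $\Gamma$ is bounded uniformly on both $L^2$ and $H$. Since $\Gamma^2=0$, the inverse of $I+\Gamma$ is $I-\Gamma$. With independent standard normal variables $g_{jl}$, set
$$\varphi_j=\sum_l\alpha_l\,g_{jl}\,(I+\Gamma)e_l,\qquad\alpha_l=l^{-t/d}\,1(l\le q/4).$$
The $q\times\lfloor q/4\rfloor$ matrix $(g_{jl}/\sqrt q)$ has all singular values in $[1/4,7/4]$, except with probability $2e^{-q/32}$ (Davidson and Szarek, 2001, Theorem II.13).

On that event, (A3) holds for large $C_0$. Its first part is immediate. For its second part, let $f_0$ consist of the first $\lfloor q/4\rfloor$ terms of $(I-\Gamma)f$. There is an $a$ with $\Phi a=(I+\Gamma)f_0$ and $|a|\le C\|f\|_H$. This $a$ satisfies $\|f-\Phi a\|_2\le Cq^{-t/d}\|f\|_H\le Cq^{-1/2}\|f\|_H$. The same argument with $\Gamma=0$ verifies Example 2.

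*Step 3: populations.* Let $\omega=(\omega_k)$ be indexed by the fine wavelets, and put $T_l=G^{-1/2}\sum_{k\in I_l}\omega_k$. Call $\omega$ admissible if all $|\omega_k|\le1$ and all $|T_l|\le K$. We choose the constant $K\ge1$ below, and then a small constant $\delta>0$. Define
$$p_\omega=1+\frac\delta{\sqrt n}\sum_{l\text{ coarse}}\Big(\sum_{k\in I_l}\omega_ke_k-\epsilon T_le_l\Big),\qquad\mu_\omega=\mu_0/p_\omega .$$
The fine part of $p_\omega$ is bounded by $C\delta\sqrt{M_*/n}\le C\delta$. The coarse part has Hölder norm at most $C\delta KN_*^{-1/2}L_*^{1/2+s/d}=C\delta K$. For small $\delta$, $p_\omega$ is thus a density with values in $[3/4,5/4]$. As $\mu_0$ vanishes on $\Omega_2$, the function $\mu_\omega$ involves only the coarse part, and its Hölder norm is bounded.

Let $Z$ have density $p_\omega$, let $Y$ given $Z$ be Bernoulli with mean $\mu_\omega(Z)$, and let $\xi\sim N(0,I_q)$ independently. Then (A1) and (A2) hold. The joint density of $(Z,Y)$ is $\mu_0$ at $Y=1$, and $p_\omega-\mu_0\ge1/4$ at $Y=0$. The Kullback–Leibler divergence between two such laws is therefore at most $4\|p_\omega-p_{\omega'}\|_2^2$.

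For coarse $l$, the construction gives $\langle(I+\Gamma)e_l,\,p_\omega\rangle=0$. The exact report is consequently
$$S_{1j}=\int\varphi_j\mu_0,\qquad S_{0j}=\int\varphi_j+\frac\delta{\sqrt n}\sum_{k\text{ fine}}\omega_k\alpha_kg_{jk}.\tag{A.8}$$
Neither integral involves any $g_{jk}$ with $k$ fine.

*Step 4: reduction.* We bound the Bayes risk under the Gaussian loadings and a prior on admissible $\omega$. All laws of the data below are averaged over the loadings. Estimators may be truncated to $[0,1]$, so loadings violating (A3) contribute at most $2e^{-q/32}$. This is negligible, since $q\ge(\log n)^2$ and $N_*\le n^C$.

It suffices to show that the Bayes risk on each coarse cube $\mathcal B_l$ is at least $c/N_*$, because $L_*/N_*=N_*^{-2s/(2s+d)}$. Suppose that the laws of the data under $\omega$ and $\omega'$ are within total variation distance $1/2$. By the usual two-point inequality, the sum of the two risks on $\mathcal B_l$ is at least
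$$\frac14\int_{\mathcal B_l}(\mu_\omega-\mu_{\omega'})^2\ge\frac{c\,\delta^2(T_l-T_l')^2}{N_*}.\tag{A.9}$$

*Step 5: the case $n^{-2t/d}\le q^{-1}+(nq)^{-1/2}$.* In this case,
$$\min(q\nu,\,nq\nu^2)\le16.\tag{A.10}$$
Take $\omega_k=\pm G^{-1/2}$, with one independent fair sign for each group $I_l$, so that $T_l=\pm1$. Fix $l$ and all other signs. We show that the two remaining laws are within total variation distance $C\delta$. The laws of $(Z_i,Y_i)_{i\le n}$ have divergence at most $32\delta^2$, so it remains to compare the conditional laws given these variables.

Conditionally, the vectors $(V_j,S_{0j})$, where $V_j=(X_{1j},\dots,X_{nj},S_{1j})$, are independent and identically distributed centered Gaussian vectors for $j=1,\dots,q$. The law of $V_j$ does not depend on the sign. Fix $j$ and drop it from the notation. By (A.8), $S_0=S^\circ\pm\eta$, where
$$\eta=\delta(nG)^{-1/2}\sum_{k\in I_l}\alpha_kg_k$$
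is independent of $(S^\circ,S_1)$. Put
$$\tau_i=\mathrm{Cov}(\eta,X_i)=\delta(nG)^{-1/2}\sum_{k\in I_l}\alpha_k^2e_k(Z_i),\qquad\rho=\min\{|\tau|^2,\mathrm{Var}(\eta)\}.$$
Since $\alpha_k^2\le C\nu$ for fine $k$, we have $\mathrm{Var}(\eta)\le C\delta^2\nu/n$. Averaging over the design gives $\mathrm E|\tau|^2\le C\delta^2\nu^2$. By (A.10),
$$nq\,\mathrm E\rho\le C\delta^2.\tag{A.11}$$

Every linear combination $U$ of $S^\circ$ and the entries of $V$ satisfies
$$\mathrm{Cov}(U,\eta)^2\le\rho\,\mathrm{Var}(U).\tag{A.12}$$
Indeed, let $w$ collect the coefficients of the $X_i$ in $U$. The covariance equals $w^\top\tau$, and the independent errors give $\mathrm{Var}(U)\ge|w|^2$. This proves the bound with $|\tau|^2$. The bound with $\mathrm{Var}(\eta)$ is the Cauchy–Schwarz inequality. Taking $U=\mathrm E(\eta\mid V)$ in (A.12) shows that $\mathrm{Var}\{\mathrm E(\eta\mid V)\}\le\rho$.

From now on, let $U=S^\circ-\mathrm E(S^\circ\mid V)$ and $v=\mathrm{Var}(U)$. We claim that $v\ge c/n$. Since $1$ and $\mu_0$ are linearly independent, there is a fixed finite combination $\chi$ of basis functions with $\int\chi=1$ and $\int\chi\mu_0=0$. For large $n$, its indices are below $q/4$ and are neither coarse nor fine.

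The variable $U$ is a linear function of the standard normal variables $(g_l)$ and $(\xi_i)$, with squared coefficient norm $v$. Shift these variables so that the loading increases by $\chi$ and each $\xi_i$ decreases by $\chi(Z_i)$. Then $V$ is unchanged and $U$ increases by one. The shift has squared length $\|\chi\|_H^2+\sum_i\chi(Z_i)^2\le Cn$. Hence $1\le Cnv$, as claimed.

Given $V$, the two laws of $S_0$ are normal. Their means differ by $2\mathrm E(\eta\mid V)$, and their variances are
$$v_\pm=v+\mathrm{Var}(\eta\mid V)\pm2\,\mathrm{Cov}(U,\eta).$$
Put $y=(v_+-v_-)/(v_++v_-)$, so that $y^2\le4\rho/v$ by (A.12). The Hellinger affinity of these two laws is
$$(1-y^2)^{1/4}\exp\Big[-\frac{\{\mathrm E(\eta\mid V)\}^2}{v_++v_-}\Big]\ge1-\frac{4\rho}v-\frac{\{\mathrm E(\eta\mid V)\}^2}{2v}.$$
After averaging over $V$, the affinity for one coordinate is at least $1-Cn\rho$. For all $q$ coordinates, it is at least $1-Cnq\rho$. The conditional total variation distance is thus at most $C\sqrt{nq\rho}$, whose mean is at most $C\delta$ by (A.11). For small $\delta$, (A.9) gives the required bound.

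*Step 6: the case $n^{-2t/d}>q^{-1}+(nq)^{-1/2}$.* Now $M_*\asymp n$, and we use empty cells, as in classical lower bounds for numerical integration (Bakhvalov, 1959). Let the groups be independent, each uniform over the vectors in $\{-1,1\}^G$ with $|T_l|\le K$. Fix $l$ and the signs outside $I_l$.

Let $\mathcal A$ record, for each $i$, which of the cubes $\mathcal B_l$ and $\mathcal B_k$, $k\in I_l$, contains $Z_i$, if any. Its law does not depend on $\omega$, because $p_\omega-1$ integrates to zero on each cube. Let $F\subset I_l$ index the empty fine cubes, and obtain $\omega'$ from $\omega$ by reversing the signs in $F$. Call $(\omega,\mathcal A)$ good if
$$(T_l-T_l')^2\ge c_1,\qquad\max(|T_l|,|T_l'|)\le K,\qquad\#\{i:Z_i\in\mathcal B_l\}\le Kn|\mathcal B_l|.$$
Here $|\mathcal B_l|$ denotes volume, and $c_1>0$ is a constant lower bound on the probability that a fine cube is empty. Such a constant exists because fine cubes have volume of order $1/n$. Goodness is preserved by exchanging $\omega$ and $\omega'$.

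Suppose temporarily that the signs in $I_l$ are unrestricted, fair, and independent of $\mathcal A$. Since $\mathrm E|F|\ge c_1G$, we have $\mathrm P(|F|\ge c_1G/2)\ge c_1/2$. Given $F$, the Paley–Zygmund inequality gives $(\sum_{k\in F}\omega_k)^2\ge|F|/2$ with probability at least $1/12$. The first requirement therefore holds with probability at least $c_1/24$. The other two fail with total probability at most $2/K^2+1/K$. Fix $K$ so that the good event has probability at least $c_1/48$. Its probability under the actual prior is no smaller, since that prior gives each admissible sign vector mass at least $2^{-G}$.

For a good pair, compare $\omega$ and $\omega'$ conditionally on $\mathcal A$. The pairs $(Z_i,Y_i)$ are independent, and their laws differ only when $Z_i\in\mathcal B_l$. Each such observation contributes divergence at most $16\delta^2K^2/(n|\mathcal B_l|)$. The total is at most $16\delta^2K^3$.

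Given all $(Z_i,Y_i)$, the remaining data have exactly the same law under $\omega$ and $\omega'$. Indeed, reverse the signs of $g_{jk}$ for all $j$ and all $k\in F$. This leaves every $X_i$ and $S_1$ unchanged, and by (A.8) it turns one version of $S_0$ into the other.

For small $\delta$, Pinsker's inequality now shows that (A.9) applies conditionally on $\mathcal A$. Averaging over good pairs gives a Bayes risk of at least $c/N_*$ on $\mathcal B_l$.

*Step 7: the term involving $m$.* Fix loadings satisfying (A3). Let $Z$ be uniform, and let $\xi$ and $Y-\mu(Z)$ be independent standard normal errors. Let the report consist of averages over $m$ external subjects. All data can then be generated from $n+m$ independent pairs $(Z,Y)$, without knowing $\mu$. The classical lower bound for Hölder regression (Stone, 1982) gives $R(n,m,q)\ge c(n+m)^{-2s/(2s+d)}$. Taking the larger of the two lower bounds proves Theorem 2. ∎

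### A.4 Proofs of Corollary 1 and Proposition 1

We have $N/n=(\lambda n^\gamma)^{-1/(1+\gamma)}$, and likewise for $N_0$ and $\lambda_0$. Since $\gamma<2t/d$, each of $N/n$ and $N_0/n$ diverges exactly when both $n^\gamma/q$ and $n^\gamma/\sqrt{nq}$ tend to zero. This proves part (i) of Corollary 1. Part (ii) follows from $N\le N_0$.

For Proposition 1, fix known loadings satisfying (A3), and let $\xi$ be independent standard normal noise. With a fixed design density, the exact $S_0$ does not depend on $\mu$, so the classical bound applies.

For a report of $S_1$ alone, choose $L\asymp n^{d/(2s+d)}$ coarse wavelets as in Step 1. Use Bernoulli responses with
$$p=1+\delta n^{-1/2}\sum_l\pm e_l,\qquad\mu=\mu_0/p .$$
Then (A1) holds, and $S_1=\int\varphi\mu_0$ is the same for all signs. Reversing one sign gives divergence at most $16\delta^2$, and changes $\mu$ by at least $c\delta^2/n$ in squared norm. Summing the two-point bounds over the cubes gives a risk of at least $cL/n\asymp n^{-2s/(2s+d)}$. ∎
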